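# Revenue-Maximizing Prices Put a Floor under the Missed Cache Rate in Competitive Edge Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding small cells should improve edge caching, because each user reaches more caches. We ask whether this remains true when the operator sets the price that maximizes her revenue. We use the game of De Pellegrini, Massaro, Goratti and El-Azouzi: providers bid for memory at linear prices, a miss has unit cost, contents are placed independently across cells, and no content class fits in one cache.

For every spatial distribution of the cells, we prove that at revenue-maximizing prices the missed cache rate is at least the revenue. The fraction of missed requests is at least $(1-o(1))/\ln\bar S$, where $\bar S$ is the mean number of cells in range, and this is asymptotically tight.

For Poisson cells and providers who optimize their caching policy, the floor does not depend on the density. Cached contents have on average at most one copy in range. With $L$ content classes, at least a fraction $1/(eL)$ of the requests is missed, and the constant is optimal. Finally, we construct instances in which an arbitrarily small relative increase in density raises the miss ratio from nearly 0 to nearly 1, and in which the Stackelberg equilibrium is not unique.

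## I. Introduction

Mobile network operators (MNOs) respond to growing video traffic by deploying small cells (SCs) and attaching caches to them. The two investments appear to reinforce each other. A user who sees many SCs sees many caches, and under Poisson deployment the probability of missing a cached content decays exponentially with the density.

This argument keeps the allocation of memory fixed. In the scheme of [1], the allocation is decided by a market. Content providers (CPs) buy caching slots through a Kelly mechanism and trade their payments against their missed cache rate (MCR). At given prices the game has a unique Nash equilibrium. An experiment in [1] further suggests that the MNO has a unique best price, and learning that price is proposed as a research direction.

In this paper we ask what users obtain at that price. *How small can the MCR be when the MNO maximizes her revenue, and does it vanish as the network becomes dense?*

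First, we identify a convexity property of the optimal MCR which holds for every point process. It shows that a cache which rarely misses earns almost nothing, so the MNO keeps memory scarce. We then compute the resulting floor for general and for Poisson deployments. Last, we show that densification can destroy almost all cache hits.

Sec. II discusses earlier work and Sec. III recalls the model. Sec. IV proves the convexity property. General deployments are treated in Sec. V, Poisson deployments in Sec. VI, and the densification paradox in Sec. VII. Sec. VIII gives examples and Sec. IX concludes.

## II. Related Works and Main Contribution

The game is due to [1], whose equilibrium analysis builds on the demand functions of [2]. Independent placement under a general coverage law comes from [3].

In [4], a Stackelberg game for leasing SCs is solved in a model where the hit probability does not depend on the density. In [5], a single CP leases memory, and a unique revenue-maximizing price is found numerically. For a congested link whose capacity grows with the number of users, [6] shows that performance improves under revenue-maximizing prices. The $3/4$ efficiency bound for the Kelly mechanism [7] assumes that the whole resource is sold.

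In economic terms, the MCR is a deadweight loss, and we borrow three ideas from monopoly theory. Comparing this loss with profit through the curvature of demand is the method of [8]. Zipf, or equal-revenue, demand as the extremal case appears in [9]. The description of all attainable surplus divisions follows [10], [11]. Those works concern price-taking buyers, and for unrestricted demand the loss can be zero. Here buyers are strategic and have bounded bids, and the curvature is derived from the placement process.

*Main results.* At revenue-maximizing prices, in the model of Sec. III, we obtain:

- the closure of the set of attainable pairs of MCR and revenue (Thm. 2);
- an asymptotically tight logarithmic floor over all deployments (Thm. 3);
- for Poisson deployments, a one-copy law and tight floors independent of density and cache size (Thm. 4);
- a densification paradox, and a counterexample to the uniqueness suggested in [1] (Thm. 5).

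The lower bounds hold for any number of CPs and any bid caps, with uniform or CP-specific prices. We know of no earlier lower bound of this kind for cache leasing.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $S,\ \bar S$ | number of SCs in range, and its mean |
| $N$ | slots per cache |
| $N_c^i,\ g_c^i,\ \Lambda_c^i$ | size, demand rate and availability of class $i$ of CP $c$ |
| $b_c,\ B_c,\ \delta$ | caching rate, its cap, and the MNO's own rate |
| $x_c,\ V_c$ | cache share and optimal MCR of CP $c$ |
| $\lambda_c,\ \sigma_c$ | price per slot, and rent per unit of share |
| $G,\ m,\ R,\ X$ | total demand, MCR, payment and share of a group of CPs |

## III. System Model

Each CP $c$ in a finite set $\mathcal C$ has finitely many content classes. Class $i$ has demand rate $g_c^i>0$ and $N_c^i$ equally popular contents. As in [1], we assume
$$w_c^i:=N_c^i/N>1 .$$

The number $S$ of SCs in range of a user may have any law with mean $0<\bar S<\infty$. For a stationary deployment with density $\Lambda$ and radius $r$, we have $\bar S=\pi r^2\Lambda$.

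If a class receives a fraction $y$ of the memory, each SC stores a given content of that class with probability $y/w_c^i$, independently of the other SCs. The miss probability is $\phi(y/w_c^i)$, where $\phi(P)=\mathbb E(1-P)^S$. In the Poisson case it equals $e^{-\Lambda_c^iy}$, with availability $\Lambda_c^i=\bar S/w_c^i$.

CPs are *simultaneous optimizers* in the sense of [1]. With share $x$, CP $c$ has MCR
$$V_c(x)=\min\Big\{\sum_i g_c^i\,\phi(y_i/w_c^i):\ y_i\ge0,\ \sum_i y_i=x\Big\}.$$

**Lemma 1 (Waterfilling).** *$V_c$ is positive, convex and continuously differentiable, with $v_c:=-V_c'>0$ and $v_c(0)=\max_i g_c^i\Lambda_c^i$. For shares $x'<x$ there are optimal allocations with $y'\le y$ coordinatewise. In the Poisson case, the mean number of copies in range of a content of class $i$ is*
$$t_c^i:=\Lambda_c^iy_i=\ln_+\big(g_c^i\Lambda_c^i/v_c(x)\big),\qquad \ln_+:=\max\{\ln,0\}.\tag{1}$$

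CP $c$ chooses $b_c\in[0,B_c]$, where $0<B_c<\infty$, and the MNO reserves $\delta>0$. With $p=\delta+\sum_c b_c$, the CP receives the share $x_c=b_c/p$ and minimizes $V_c(x_c)+\lambda_cb_c$.

We call $\sigma_c=\lambda_cp$ the *rent*, so that CP $c$ pays $\sigma_cx_c$. The function
$$\psi_c(x)=(1-x)\,v_c(x)$$
decreases strictly to $\psi_c(1)=0$. Let $d_c$ be its inverse, with $d_c(s)=0$ for $s\ge\psi_c(0)$.

The CPs are partitioned into *tariff groups*, and the members of a group pay the same price. A single group gives uniform pricing, and singleton groups give CP-specific prices. A *Stackelberg equilibrium* (SE) consists of positive group prices maximizing the equilibrium revenue $\sum_c\lambda_cb_c$, together with the induced Nash equilibrium.

**Lemma 2 (Prices and rents).** *Positive prices induce a unique Nash equilibrium, characterized by*
$$x_c=\min\{d_c(\sigma_c),\,B_c/p\},\qquad \sum_{c\in\mathcal C}x_c+\delta/p=1.\tag{2}$$
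*Every positive rent vector, constant on groups, is induced by some group prices, and $p$ is continuous and nonincreasing in the rents. An SE exists.*

Both lemmas are proved in the Appendix.

From now on we fix a tariff group with rent $\sigma$, and sums over $c$ range over that group. Set $G_c=V_c(0)$, $m_c=V_c(x_c)$ and
$$G=\sum_cG_c,\qquad m=\sum_cm_c,\qquad X=\sum_cx_c,\qquad R=\sigma X .$$
The *miss ratio* is $m/G$. Under uniform pricing it refers to the whole network. Under CP-specific prices, our lower bounds apply to each CP separately. If $X=0$, then $m=G$ and the bounds are trivial, so their proofs assume $X>0$.

## IV. Log-Convexity of the Optimal Missed Cache Rate

Convexity of $V_c$ suffices for equilibrium analysis. To bound the MCR we need a stronger property, in the variable $\xi=-\ln(1-x)$.

**Theorem 1.** *For every law of $S$, the function $W_c(\xi)=V_c(1-e^{-\xi})$ is log-convex on $[0,\infty)$.*

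*Proof.* Drop the index $c$. Take $0\le x'<x<1$, optimal allocations $y'\le y$, and $\theta\in(0,1)$. Define $\tilde x$ and $\tilde y_i\in[y_i',y_i]$ by
$$1-\tilde x=(1-x')^\theta(1-x)^{1-\theta},\qquad w_i-\tilde y_i=(w_i-y_i')^\theta(w_i-y_i)^{1-\theta}.$$
Hölder's inequality, applied jointly over $i$ and $S$, gives
$$\sum_ig_i\,\phi(\tilde y_i/w_i)\le V(x')^\theta\,V(x)^{1-\theta}.$$
Since $V$ decreases, it remains to prove $\sum_i\tilde y_i\le\tilde x$. Let
$$\Gamma(a,\Delta)=a+\theta\Delta-(a+\Delta)^\theta a^{1-\theta}
=\theta\int_0^\Delta\Big[1-\Big(\frac a{a+u}\Big)^{1-\theta}\Big]du .$$
The integrand decreases in $a$ and increases in $u$. Hence $\Gamma$ is nonincreasing in $a$ and superadditive in $\Delta\ge0$. With $\Delta_i=y_i-y_i'$ and $\Delta=\sum_i\Delta_i$,
$$\tilde y_i=y_i-\theta\Delta_i+\Gamma(w_i-y_i,\Delta_i),\qquad \tilde x=x-\theta\Delta+\Gamma(1-x,\Delta).$$
Because $w_i-y_i\ge1-x$, we have $\sum_i\Gamma(w_i-y_i,\Delta_i)\le\Gamma(1-x,\Delta)$, as required. ∎

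The variable $\xi$ matches the Kelly mechanism, since $-W_c'(\xi)=\psi_c(x)$. Thm. 1 therefore says that
$$h_c(\xi):=-\frac{W_c'(\xi)}{W_c(\xi)}=\frac{\psi_c(x)}{V_c(x)}\quad\text{is nonincreasing.}\tag{3}$$

## V. Stackelberg Equilibria on General Deployments

For $s>0$ define
$$x_c(s)=\min\{x_c,d_c(s)\},\qquad X(s)=\sum_cx_c(s).$$
Let $\xi_c$ and $\xi_c(s)$ be the values of $\xi$ at $x_c$ and $x_c(s)$. By (2),
$$x_c>0\ \Rightarrow\ \psi_c(x_c)\ge\sigma>R,\qquad\quad x_c(s)<x_c\ \Rightarrow\ \psi_c(x_c(s))\le s.\tag{4}$$

**Lemma 3 (No profitable increase).** *At an SE, $sX(s)\le R$ for all $s>0$. Moreover, $x\psi_c(x)\le R$ for $0\le x\le x_c$, and $x_c<3/4$.*

*Proof.* The first claim is clear for $s\le\sigma$. Otherwise, raise the group's rent to $s$ and keep the other rents fixed. By Lemma 2, $p$ does not increase. By (2), CPs outside the group pay at least as much as before, and each member holds at least $x_c(s)$. Optimality gives $sX(s)\le R$.

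Taking $s=\psi_c(x)$ proves the second claim. If $x_c\ge3/4$, that claim gives $R\ge v_c(1/2)/4\ge\psi_c(x_c)$, contrary to (4). ∎

### A. Revenue versus missed cache rate

**Theorem 2 (Attainable outcomes).** *For every law of $S$:*

*i. At the Nash equilibrium of any positive prices, $R\le m\ln(G/m)$.*

*ii. At every SE, $R\le m$.*

*Moreover, over all instances, the closure of the set of pairs $(m/G,\,R/G)$ at an SE is*
$$\big\{(\mu,\kappa):\ 0\le\mu\le1,\quad 0\le\kappa\le\mu\min\{1,\ln(1/\mu)\}\big\}.\tag{5}$$

*Proof.* i. By (3) and (4),
$$\sigma x_c\le m_c\,h_c(\xi_c)\,\xi_c\le m_c\int_0^{\xi_c}h_c=m_c\ln(G_c/m_c).$$
Sum over $c$ and use the concavity of the logarithm.

ii. Let $s>\sigma$. If $x_c(s)<x_c$, then (3) and (4) give
$$\frac s\sigma\ \ge\ \frac{\psi_c(x_c(s))}{\psi_c(x_c)}\ \ge\ \frac{V_c(x_c(s))}{V_c(x_c)}
=\exp\int_{\xi_c(s)}^{\xi_c}h_c\ \ge\ \exp\frac{\sigma\,(x_c-x_c(s))}{m_c}.$$
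The last step uses $h_c(\xi_c)\ge\sigma/m_c$ and $\xi_c-\xi_c(s)\ge x_c-x_c(s)$. Taking logarithms, summing and applying Lemma 3, we obtain
$$R\,(1-\sigma/s)\le\sigma\,(X-X(s))\le m\ln(s/\sigma).$$
Divide by $\ln(s/\sigma)$ and let $s\downarrow\sigma$.

The Appendix shows that Poisson instances with one CP are already dense in (5). ∎

### B. A logarithmic floor

**Theorem 3.** *Let $\bar S\ge1$ and $\ell=4+\ln\bar S$. For every law of $S$ with mean $\bar S$, every SE satisfies*
$$\frac mG\ge\frac1{\ell+\ln(2\ell)} .$$
*As $\bar S\to\infty$, there are Poisson instances with one CP in which every SE has $m/G\le(1+o(1))/\ln\bar S$.*

*Proof.* Let $\bar s=\max_c\psi_c(0)$. Integrating $-W_c'$ by its level sets gives
$$G-m=\int_0^{\bar s}\sum_c\xi_c(s)\,ds .$$
Since $x_c<3/4$, we have $\xi_c(s)\le2x_c$, so the range $s\le\sigma$ contributes at most $2R$. For $s>\sigma$, Lemma 3 gives
$$\sum_c\xi_c(s)\le-\ln(1-X(s))\le\sum_{k\ge1}\frac{(R/s)^k}k .$$
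As $\sigma>R$, the terms with $k\ge2$ integrate to at most $R\sum_{k\ge2}\frac1{k(k-1)}=R$. Therefore
$$G-m\le R\,\big(3+\ln(\bar s/\sigma)\big).\tag{6}$$

Now $\bar s/\sigma\le\bar SG/R$, and $R\,(3+\ln(\bar SG/R))$ increases in $R$ on $(0,G]$. By Thm. 2 we may replace $R$ with $m$. Thus $u=G/m$ satisfies $u\le\ell+\ln u$. Since $\ln u\le u/2$, we get $u\le2\ell$, and then $u\le\ell+\ln(2\ell)$.

The matching instances are in the Appendix. ∎

**Remark 1 (Fixed policies).** The bounds of this section also cover the *caching rate optimizers* of [1], whose MCR is $\sum_ig_i\phi(u_ix/w_i)$ for a fixed policy $u$. Each nonconstant term is log-convex in $\xi$ by Thm. 1, applied to a single class with $w=w_i/u_i$. Sums of log-convex functions are log-convex, so the same proofs apply.

## VI. Poisson Deployments

### A. The one-copy law

Let $L$ be the number of classes in the group. Let $\rho$ be its total number of contents divided by the size of its smallest class.

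**Theorem 4.** *For a Poisson deployment of any density, every SE has the following properties.*

*i. Cached contents have on average at most one copy in range: if $I$ is the set of classes with $t_c^i>0$, then $\sum_IN_c^it_c^i\le\sum_IN_c^i$.*

*ii. The miss ratio satisfies*
$$\frac mG\ge\max\Big\{\frac1{eL},\ \frac1{6+\ln\rho}\Big\}.$$

*For each $L$, the infimum of $m/G$ over instances is exactly $1/(eL)$. The second bound is tight up to a factor $1+o(1)$ along a sequence of instances with $\rho\to\infty$.*

*Proof.* i. Let $s>\sigma$. If $x_c(s)<x_c$, then (4) gives $v_c(x_c(s))/v_c(x_c)\le s/\sigma$. By (1), passing from $x_c$ to $x_c(s)$ lowers each $t_c^i$ by at most $\ln(s/\sigma)$. With Lemma 3,
$$X(1-\sigma/s)\le X-X(s)\le\ln(s/\sigma)\sum_I1/\Lambda_c^i .$$
Dividing by $\ln(s/\sigma)$ and letting $s\downarrow\sigma$ yields
$$X=\sum_It_c^i/\Lambda_c^i\le\sum_I1/\Lambda_c^i.\tag{7}$$
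This is the claim, because $1/\Lambda_c^i=N_c^i/(\bar SN)$.

ii. Let $m_c^i=g_c^ie^{-t_c^i}$. If $t_c^i\le1$, then $g_c^i\le e\,m_c^i$.

If $t_c^i>1$, put $x=1/\Lambda_c^i<x_c$. At share $x$ the class has at most one copy in range, so (1) gives $v_c(x)\ge g_c^i\Lambda_c^i/e$. Lemma 3 then gives $R\ge(1-x)g_c^i/e$. Also, by (1) and (4),
$$m_c^i=x\,v_c(x_c)\ge\frac{x\sigma}{1-x_c}\ge\frac{xR}{1-x}.$$
Hence $g_c^i\le eR/(1-x)\le e(R+m_c^i)$.

By part i, some class has $t_c^i\le1$. Summing over classes and using Thm. 2,
$$G\le e\big(m+(L-1)R\big)\le eLm .$$

For the second bound, let $a=\max\Lambda_c^i$. Every class has $g_c^i\le2em$, so $\bar s\le2eam$. By (7), $X\le\rho/a$, so $\sigma\ge Ra/\rho$. Inserting these in (6), and again replacing $R$ with $m$, gives
$$G-m\le R\big(3+\ln(2e\rho m/R)\big)\le m\,(5+\ln\rho).$$

Tightness is proved in the Appendix. ∎

### B. The dense limit

Assume uniform pricing. List the classes of all CPs as $j=1,\dots,L$, with sizes $N_j$ and with per-content demands $q_j=g_j/N_j$ in nonincreasing order. Put
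$$A_k=\sum_{j\le k}N_j,\qquad Q_k=\prod_{j\le k}q_j^{N_j/A_k}.$$

**Proposition 1.** *Let the Poisson density tend to infinity, with all other parameters fixed. If $A_kQ_k$ has a unique maximizer $k$, then along any sequence of SEs*
$$R\to\frac{A_kQ_k}e,\qquad m\to\frac{A_kQ_k}e+\sum_{j>k}g_j .$$

*Proof.* Write $K=\bar SN$ and $\sigma=Kz$. The revenue is $z\sum_jN_jt_j$. By (1) and (4), it is at most
$$F(z):=z\sum_jN_j\ln_+(q_j/z)=\max_k\,zA_k\ln_+(Q_k/z).\tag{8}$$
For $z\ge z_0>0$ we thus have $X=O(1/K)$. Then $p=\delta/(1-X)$ is bounded, the bids vanish, and the caps are eventually slack. It follows that $t_j=\ln_+((1-x_c)q_j/z)$, where $c$ owns class $j$. Since $F(0+)=0$, the revenue converges to $F$ uniformly on $(0,\infty)$.

The $k$-th term of the maximum in (8) peaks only at $z=Q_k/e$, with value $A_kQ_k/e$. For the maximizing $k$, this term equals $F(z)$ at its peak. This forces $q_j\ge z$ for $j\le k$ and $q_j\le z$ for $j>k$. Finally, $m\to\sum_jN_j\min\{q_j,z\}$. ∎

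For example, take $n$ classes of equal size with Zipf demands $g_j=j^{-\alpha}$, where $0\le\alpha<1$. Then $A_kQ_k=k^{1-\alpha}\big(k/(k!)^{1/k}\big)^\alpha$ is strictly increasing. Letting the density and then $n$ tend to infinity, Stirling's formula gives
$$\lim m/G=\lim R/G=(1-\alpha)\,e^{\alpha-1}.\tag{9}$$

### Discussion: pricing, competition and backhaul costs

The Poisson floor is caused by the adjustment of prices. At fixed prices, $m=O(1/\Lambda)$. Indeed, let $\bar p=\delta+\sum_{\mathcal C}B_c$. A capped CP holds at least $B_c/\bar p$, so his MCR is exponentially small. Any other CP has $v_c(x_c)\le\lambda_c\bar p^2/\delta$, and $m_c\le v_c(x_c)\sum_i1/\Lambda_c^i$ by (1).

Competition among CPs accounts for only a small factor, as the Appendix proves.

**Proposition 2.** *Consider an SE with Poisson deployment, uniform pricing and slack caps. Every reallocation of the leased memory among CPs and classes has MCR at least $m/1.27$.*

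Some floor also remains if the MNO pays a backhaul cost $\omega\ge0$ per miss and maximizes $R-\omega m$. Fix a catalogue, and assume Poisson deployment and uniform pricing. In the proof of Prop. 1, any $z<q_Le^{-\omega}$ gives this objective a positive limit. The revenue at her optimum therefore stays bounded away from zero as the density grows. By Thm. 2.i, so does $m$.

## VII. A Densification Paradox

One might still expect the miss ratio to decrease towards its floor as SCs are added. This can fail almost completely.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there are a Poisson instance, with uniform pricing and one class per CP, and a density $\Lambda_0$ such that:*

*i. at density $\Lambda_0/(1+\varepsilon)$, every SE has $m/G<\varepsilon$;*

*ii. at every density $\Lambda\ge\Lambda_0$, every SE has $m/G>1-\varepsilon$;*

*iii. at some intermediate density, the revenue-maximizing price is not unique.*

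The proof is in the Appendix, and its idea is as follows. We choose a catalogue for which a low price serving everyone earns nearly as much as a high price serving only the largest CP. That CP shades his bid the most, through the factor $1-x_c$ in $\psi_c$. Densification reduces the share he needs, and hence his shading. The high price then becomes the better one, and all other CPs leave the cache.

## VIII. Numerical Examples

The following values are evaluations of our formulas.

*The revenue experiment of [1].* Three CPs have demands $(0.3,0.2,0.5)$, $(0.3,0.5,0.2)$ and $(0.29,0.36,0.35)$, with class sizes 600, 700 and 500, respectively. Here $A_9Q_9\approx2.822$, while $A_kQ_k\le\sum_{j\le k}g_j\le2.8$ for $k<9$. By Prop. 1, the Stackelberg miss ratio tends to about $34.6\%$ as the density grows.

*Zipf catalogues.* The limit (9) is about $26.8\%$ for $\alpha=0.6$ and $16.4\%$ for $\alpha=0.8$.

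*The Milan density.* The values $\Lambda=786.2\ \mathrm{km}^{-2}$ and $r=210$ m from [1] give $\bar S\approx109$. By Thm. 3, every SE misses at least $8.6\%$ of the requests. This holds for every stationary deployment of that density and every catalogue with $N_c^i>N$.

## IX. Conclusions

With linear prices, independent placement and classes larger than one cache, a revenue-maximizing MNO leaves an MCR at least as large as her revenue. The miss ratio can then fall no faster than the inverse logarithm of the density. For a fixed catalogue on a Poisson deployment, it does not tend to zero at all, and it may rise.

Two extensions remain open: placement coordinated across neighbouring SCs, and nonlinear tariffs.

## Appendix

### A. Proof of Lemma 1

On $[0,1)$ the function $\phi$ is positive, convex and $C^1$, with $\phi'<0$ and $\phi'(0)=-\bar S$. Thus $V_c$ is positive and convex. At $x>0$, varying one positive coordinate of an optimal allocation gives a differentiable upper bound that touches $V_c$. Hence $V_c$ is differentiable, and so $C^1$, with $v_c$ equal to the KKT multiplier. The KKT conditions give $v_c>0$, the value of $v_c(0)$, and (1).

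Choose optimal $y',y$ minimizing $\|y-y'\|_1$. If $y_i'>y_i$, then $y_j'<y_j$ for some $j$. Move a small amount from $i$ to $j$ in $y'$, and from $j$ to $i$ in $y$. By convexity, the sum of the two costs does not increase. Both allocations thus remain optimal, while their distance decreases, a contradiction. ∎

### B. Proof of Lemma 2

The derivative of CP $c$'s cost in $b_c$ is $\lambda_c-\psi_c(x_c)/p$, which increases with $b_c$. This gives (2). The expression
$$\sum_{c\in\mathcal C}\min\{d_c(\sigma_c),B_c/p\}+\delta/p$$
decreases continuously and strictly from $\infty$ to $0$ in $p$. This holds both for fixed rents and for $\sigma_c=\lambda_cp$. In the second case, we obtain a unique Nash equilibrium. In the first, we obtain a unique $p$, continuous and nonincreasing in the rents, and $\lambda_c=\sigma_c/p$ implements it.

The revenue extends continuously to zero rents. It is constant in any rent exceeding $\max_{\mathcal C}\psi_c(0)$, so it attains its maximum. Slightly raising a zero rent makes that group pay a positive amount and does not reduce other payments. Hence maximizing rents are positive. ∎

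### C. Attainability in Theorem 2

Take one CP and a Poisson deployment, with the notation of Prop. 1. In effect, the MNO chooses $x\le B/(B+\delta)$ and earns $x\psi(x)$. In terms of $z=v(x)/K$,
$$x=\frac{F(z)}{Kz},\qquad R=(1-x)F(z),\qquad m=\sum_jN_j\min\{q_j,z\}.$$
Fix $z_0\in(0,q_1)$. For large $K$, choose $B$ so that the constraint reads $z\ge z_0$. If $F$ has a unique maximizer on $[z_0,\infty)$, the optimal $z$ converges to it as $K\to\infty$.

One class with $z_0=q_1e^{-t}$, where $0<t\le1$, gives the pair $(e^{-t},te^{-t})$. The Zipf catalogues in (9), with $z_0$ small, approach $(\mu,\mu)$ for every $0<\mu\le1/e$. This accounts for the upper boundary of (5).

Now add a class with any prescribed demand, and with so many contents that its per-content demand is below $z_0$. It is never cached, and it adds the same amount to $m$ and $G$. The pair therefore moves to any chosen interior point of the segment towards $(1,0)$. These segments are dense in the convex set (5). ∎

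### D. Tightness in Theorems 3 and 4

*The bound $1/(eL)$.* Use uniform pricing. Take $N_k=T^kN$, with $g_k=1$ for $k<L$ and $g_L=1+\eta$, where $\eta>0$. As $T\to\infty$, we have $A_k/N_k\to1$ and $\ln(Q_k/q_k)=O(\ln T/T)$, so $A_kQ_k\to g_k$. For large $T$ the unique maximizer is $k=L$. By Prop. 1, the miss ratio can be made arbitrarily close to $(1+\eta)/(e(L+\eta))$. Let $\eta\to0$.

*The logarithmic bounds.* Put $a=\bar S/2$, $T=\lceil\ln a\rceil$ and $n=\lfloor a/T^2\rfloor$. A single CP, with $B=\delta$, has $n$ classes of size $2N$ with demands $1,\frac12,\dots,\frac1n$. He also has one class of size $2NnT$ with demand $g_0=e(1+3/T)$.

With $z=v(x)/a$, the copy numbers are $t_j=\ln_+\frac1{jz}$ and $t_0=\ln_+\frac{g_0}{nTz}$. Then $ax=\sum_{j\ge1}t_j+nTt_0$, and the MNO maximizes
$$(1-x)\Big(z\sum_{j\ge1}t_j+g_0t_0e^{-t_0}\Big)\qquad\text{over }x\le\tfrac12 .$$
The first summand satisfies
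$$z\sum_{j\ge1}t_j\le\int_0^{nz}\ln_+(1/u)\,du\le1 .$$
When $t_0>0$ we have $nz<g_0/T$, so this summand is $o(1)$.

The choice $t_0=1$ has $x\le2nT/a\le2/T$. For $T>6$ it earns at least $(1-2/T)(1+3/T)>1$. Every optimum therefore has $t_0>0$ and $g_0t_0e^{-t_0}\ge1-o(1)$, which forces $t_0\to1$. Consequently $m\le nz+g_0e^{-t_0}\to1$. Finally, $G\ge\ln n$ and $\ln n\sim\ln\bar S\sim\ln\rho$. ∎

### E. Proof of Proposition 2

Let $J$ be the set of classes with $g_j\Lambda_j\ge\sigma$, where $\Lambda_j$ is the availability. It contains all cached classes. Since caps are slack and $x_c<3/4$, (1) gives $\nu_j:=g_j\Lambda_je^{-t_j}\in[\sigma,4\sigma]$ for $j\in J$. Let $\nu$ be the geometric mean of these numbers, with weights proportional to $1/\Lambda_j$.

Consider any copy numbers $t'_j\ge 0$ with $\sum_jt_j'/\Lambda_j=X$. The inequality $e^u\ge1+u$ gives
$$g_je^{-t_j'}\ge\frac\nu{\Lambda_j}\Big(1+\ln\frac{\nu_j}\nu+t_j-t_j'\Big)\quad(j\in J),\qquad g_je^{-t_j'}\ge g_j-\frac{\nu t_j'}{\Lambda_j}\quad(j\notin J).$$
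The new MCR is thus at least $\nu\sum_J1/\Lambda_j+\sum_{j\notin J}g_j$, whereas $m=\sum_J\nu_j/\Lambda_j+\sum_{j\notin J}g_j$.

Specht's inequality [12] states that, for numbers in $[\sigma,h\sigma]$, the ratio of the weighted arithmetic mean to the weighted geometric mean is at most $(h-1)h^{1/(h-1)}/(e\ln h)$. For $h=4$ this is less than $1.27$. ∎

### F. Proof of Theorem 5

*The instance.* For $j=1,\dots,n$, let $\gamma_j=e(j-1)^{j-1}/j^j$, with $\gamma_1=e$. This sequence decreases, with $\gamma_j\ge1/j$ and $\gamma_1\cdots\gamma_k=(e/k)^k$. Fix $n$ so large that $\ln n>2/\varepsilon$ and
$$k\mapsto\frac{\varepsilon+(1+\varepsilon)\ln k}k\tag{10}$$
has its unique minimum over $\{1,\dots,n\}$ at $k=n$. This is possible because (10) is positive and eventually decreases to zero.

One CP has $4N$ contents and demand $e^{1+\eta}$, where $\eta>0$ will be small. For each $j\ge2$, two CPs each have $2N$ contents and demand $\gamma_j/2$. The caps and $\delta$ are arbitrary and fixed.

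Put $a=\bar S/4$ and $\sigma=az$. Parametrize the density by $a=1/(2\eta\beta)$, with $0<\beta\le2$, and let $\Lambda_0$ correspond to $\beta=1$.

*The revenue.* When caps are slack, the copy numbers solve
$$t_1=\ln_+\frac{e^{1+\eta}(1-t_1/a)}z,\qquad t_j=\ln_+\frac{\gamma_j(1-t_j/(2a))}z\quad(j\ge2),$$
and the revenue is $z\sum_jt_j$. Let $\tau_j=\ln_+(\gamma_j/z)$. As in Prop. 1, when $\eta\to0$ the revenue converges, uniformly in $z$ and $\beta$, to
$$F(z)=z\sum_j\tau_j=\max_{k\le n}\,kz\ln_+\frac e{kz}.$$
The maximum of $F$ is $1$, attained exactly at $z=1,\frac12,\dots,\frac1n$. All optimal $z$ therefore approach this set, uniformly in $\beta$.

On $[1/(2n),2]$ the caps are slack for small $\eta$, and uniformly
$$t_1=\tau_1+\eta-2\eta\beta\tau_1+O(\eta^2),\qquad t_j=(1-\eta\beta)\tau_j+O(\eta^2)\quad(j\ge2).$$
The revenue is thus
$$(1-\eta\beta)F(z)+\eta H_\beta(z)+O(\eta^2),\qquad H_\beta(z)=z\,(1-\beta+\beta\ln z).$$
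Comparing an optimal $z$ with the points $1/k$, and using $F(z)\le1$, we get
$$H_\beta(z)\ge\max_{k\le n}H_\beta(1/k)-O(\eta).\tag{11}$$

*Parts i and ii.* For $\beta=1+\varepsilon$, the value $-H_\beta(1/k)$ is (10). By (11), every optimal $z$ tends to $1/n$.

For $0<\beta\le1$ and $2\le k\le n$,
$$H_\beta(1)-H_\beta(1/k)=(1-\beta)\Big(1-\frac1k\Big)+\beta\,\frac{\ln k}k\ge\frac{\ln2}n .$$
By (11), every optimal $z$ tends to $1$, uniformly over all densities $\Lambda\ge\Lambda_0$.

In the limit, $G=\sum_j\gamma_j\ge\ln n$ and $m=\sum_j\min\{\gamma_j,z\}$. At $z=1/n$ this gives $m=1$. At $z=1$ it gives $G-m=e-1$, because $\gamma_2<1$. Since $\ln n>2/\varepsilon$, both claims hold for small $\eta$.

*Part iii.* Fix $\eta$ small enough that, in addition, all optimal $z$ lie in $[1/(2n),2]\setminus\{3/4\}$. Consider the values $\beta\in[1,1+\varepsilon]$ with an optimal $z\ge3/4$, and those with an optimal $z\le3/4$. Both sets are nonempty, they are closed by continuity of the revenue, and they cover the interval. Hence they intersect. At a common point there are two distinct optimal rents, which by Lemma 2 correspond to two distinct optimal prices. ∎
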